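# A short proof of the asymptotic efficiency of $C_p$-type criteria in high-dimensional multivariate linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imori (2023) proved that the generalized $C_p$ criterion ($GC_p$), with its tuning parameter calibrated as in the modified $C_p$, has asymptotic loss efficiency (ALE) and asymptotic mean efficiency (AME) in Gaussian multivariate linear regression. The numbers of responses and regressors may grow with the sample size, provided that their sum stays below a fixed fraction of it, less than one. Further conditions restrict the bias of the full model, the norms of the fitting operators and the number of candidate models. We give a short proof of both theorems. It treats the whole criterion, given the residual covariance matrix, as one Gaussian quadratic polynomial, whose mean can be compared with the risk term by term. Two elementary lemmas then give a single inequality from which both efficiencies follow. We also show that the bound on risk ratios originally assumed for AME can be dropped.

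**Key words:** Asymptotic efficiency; Gaussian quadratic form; High-dimensional regression; Variable selection.

## 1 Introduction

When variables are selected for prediction, a natural goal is to do asymptotically as well as the best candidate model. In univariate regression, the $C_p$ criterion of Mallows (1973) reaches this goal under suitable conditions (Shibata 1981, 1983, Li 1987, Shao 1997). The comparison can be made for the loss, which gives asymptotic loss efficiency (ALE), or for its expectation, which gives asymptotic mean efficiency (AME).

With many responses, a new difficulty appears. The criterion weights the residuals by an inverse sample covariance matrix. If the number of responses is proportional to the sample size, no rescaling makes this weight consistent in operator norm. Consistency of selection in this regime was studied by Fujikoshi, Sakurai and Yanagihara (2014), and Yanagihara (2020) obtained ALE and AME when the true model is a candidate. Imori (2023) established both efficiencies without that assumption, while allowing different responses to use different regressors. His theorems cover the modified $C_p$ ($MC_p$) of Fujikoshi and Satoh (1997). We quote his conditions and numbering from the technical report version of July 24, 2021.

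To our knowledge, Imori's is the only existing proof of these theorems. It has sixteen lemmas. The difference between criterion and loss is expanded into six model-dependent terms, which are bounded separately. The tools include bounds on the extreme singular values of a Gaussian matrix, a perturbation argument for a noncentral Wishart matrix, and singular value inequalities for idempotent matrices. AME then needs a partition of the candidates and fourth-moment estimates for the loss.

We prove both theorems from two lemmas, without this expansion. Given the residual covariance matrix, the criterion is one quadratic polynomial in a standard Gaussian vector. After a model-independent term is removed, its mean is a signed sum of weighted squared lengths of fixed vectors. The same sum, without signs or weights, is the risk (see (8) and (9)). Hence the weight only has to be accurate on those vectors and bounded in norm, and both properties follow from one noncentral chi-square law. We need only Imori's conditions (C1)–(C5), so his additional condition (C6) for AME is unnecessary.

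Several ingredients are borrowed. The independence of the fit and the residual covariance matrix, and the union bound over chi-square quadratic forms of an inverse Wishart matrix, are used by Imori (2023) for individual terms of his expansion. Our first lemma is a standard estimate (Laurent and Massart 2000, Hsu, Kakade and Zhang 2012). Bounding deviations by a small multiple of the risk plus a remainder is the usual route to oracle inequalities (Baraud 2000, Arlot and Bach 2009, Bellec 2018). Solnon, Arlot and Bach (2012) follow that route with an estimated covariance matrix, and note that accuracy in a few directions suffices for jointly diagonalizable candidates. Our contribution is the termwise comparison (8)–(9), the short proof it permits, and the removal of (C6).

Section 2 sets out the framework, Section 3 states the theorems, and Section 4 concludes. Complete proofs are in Appendix A.

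## 2 Model selection framework

### 2.1 True and candidate models

We observe an $n\times p$ matrix
$$Y=(y_1,\ldots,y_p)=\Gamma_*+\mathcal E\Sigma_*^{1/2},$$
where $\Gamma_*$ is non-random, $\Sigma_*$ is positive definite, and $\mathcal E$ has independent $N(0,1)$ entries. The design $X$ is a non-random $n\times k$ matrix of rank $k$. Both $p=p_n$ and $k=k_n$ may depend on $n$.

A candidate $M=(M_1,\ldots,M_p)$ assigns a nonempty subset $M_j$ of $M_F=\{1,\ldots,k\}$ to each response. Let $P_{M_j}$ be the orthogonal projection onto the span of the corresponding columns of $X$, and let $P_{M_F}^\perp=I_n-P_{M_F}$. The fit and the dimension of $M$ are
$$\hat\Gamma(M)=(P_{M_1}y_1,\ldots,P_{M_p}y_p),\qquad d_M=\sum_{j=1}^p\#(M_j)\ge p.$$
Selection takes place in a non-random, nonempty family $\mathcal M_n$, which need not contain a correct model.

### 2.2 Loss and risk functions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The loss and risk are
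$$L_n(M)=\|(\hat\Gamma(M)-\Gamma_*)\Sigma_*^{-1/2}\|_F^2,\qquad R_n(M)=E\{L_n(M)\}.$$
Their minimizers over $\mathcal M_n$ are $M_L^*$ and $M_R^*$, and we put $R_n^*=R_n(M_R^*)$. The matrix
$$A(M)=(\Sigma_*^{-1/2}\otimes I_n)\,\mathrm{diag}\{P_{M_1},\ldots,P_{M_p}\}\,(\Sigma_*^{1/2}\otimes I_n)$$
maps $\mathrm{vec}(Y\Sigma_*^{-1/2})$ to $\mathrm{vec}(\hat\Gamma(M)\Sigma_*^{-1/2})$. It is idempotent with trace $d_M$, but need not be symmetric.

### 2.3 Selection method and asymptotic efficiency

Let $S=Y^\top P_{M_F}^\perp Y/(n-k)$. For a positive sequence $\alpha_n$, define
$$GC_p(M;\alpha_n)=\alpha_n\,\mathrm{tr}\{(Y-\hat\Gamma(M))^\top(Y-\hat\Gamma(M))S^{-1}\}+2d_M,$$
and let $\hat M_n$ be a measurable minimizer over $\mathcal M_n$. The choice $\alpha_n=1$ corresponds to $C_p$, and $\alpha_n=1-(p+1)/(n-k)$ to $MC_p$. The criterion has ALE if $L_n(\hat M_n)/L_n(M_L^*)\xrightarrow{p}1$, and AME if $E\{L_n(\hat M_n)\}/R_n^*\to1$. All limits are taken as $n\to\infty$.

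## 3 Asymptotic efficiency of $GC_p$

The following conditions are those of Imori (2023).

- **(C1)** $k/n\to c_k$ and $p/n\to c_p$ with $c_k+c_p<1$, and $n-k-p>0$.
- **(C2)** $\|\Sigma_*^{-1/2}\Gamma_*^\top P_{M_F}^\perp\Gamma_*\Sigma_*^{-1/2}\|=o(n)$.
- **(C3)** $\|A(M)\|\le C_A$ for all $M\in\mathcal M_n$, with a constant $C_A\ge1$.
- **(C4)** $\sum_{M\in\mathcal M_n}\delta^{R_n(M)}\to0$ for every $\delta\in(0,1)$.
- **(C5)** $\log\#(\mathcal M_n)=o(n)$.

**Theorem 3.1.** *Under (C1)–(C5), if $\alpha_n\to1-c_p/(1-c_k)$, then*
$$\frac{L_n(\hat M_n)}{L_n(M_L^*)}\xrightarrow{p}1.$$

This is Theorem 3.1 of Imori (2023). His Theorem 3.2, on AME, also assumes:

- **(C6)** $\max_{M\in\mathcal M_n}R_n(M)/R_n^*=O(\exp(n^{\gamma_0}))$ for some $\gamma_0\in(0,1)$.

The next theorem contains his, since it omits (C6).

**Theorem 3.2.** *Under (C1)–(C5), if $\alpha_n\to1-c_p/(1-c_k)$, then*
$$\frac{E\{L_n(\hat M_n)\}}{R_n^*}\to1.$$

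In particular, $MC_p$ has both efficiencies under (C1)–(C5). The limit of $\alpha_n$ cannot in general be replaced by another value, as the two-model example in Section 4 of Imori (2023) shows.

## 4 Conclusions

Under (C1)–(C5) and the stated calibration of $\alpha_n$, ALE and AME both follow from the single inequality (12). Each condition has a clear role. Conditions (C1) and (C2) and the calibration make the estimated weight bounded, and accurate in any fixed direction, with exponentially small failure probability. Condition (C5) extends this accuracy to all the directions that the candidates require. Condition (C3) gives concentration for each candidate, and (C4) sums the remainders. The proof still relies on normality and on the invertibility of $S$, so non-Gaussian errors and the case $p>n-k$ are not covered.

## A Proofs

Section A.1 fixes coordinates and proves the two lemmas. Sections A.2 and A.3 prove Theorems 3.1 and 3.2. We assume their hypotheses throughout and take $n$ sufficiently large.

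### A.1 Preliminaries

Put $N=n-k$. Choose an orthogonal matrix $(G,H)$ with $GG^\top=P_{M_F}$, and define
$$z=\mathrm{vec}(G^\top\mathcal E),\qquad V=H^\top Y\Sigma_*^{-1/2},\qquad W=\alpha_n\Sigma_*^{1/2}S^{-1}\Sigma_*^{1/2}=\alpha_nN(V^\top V)^{-1}.$$
Then $z\sim N(0,I_{kp})$ is independent of $V$. The $N\times p$ matrix $V$ has independent normal entries of variance one, and (C2) says that $\|EV\|^2=o(n)$. For $x\in\mathbb R^{kp}$, write $\|x\|_W^2=x^\top\tilde Wx$, where $\tilde W=W\otimes I_k$.

Let $J=I_p\otimes G$ and $A_M=J^\top A(M)J$. Multiplying $P_{M_j}$ by $GG^\top$ on either side leaves it unchanged, so $A(M)=JA_MJ^\top$. Thus $A_M$ is idempotent, has trace and rank $d_M$, and satisfies $\|A_M\|\le C_A$. With $I=I_{kp}$, set
$$\theta=\mathrm{vec}(G^\top\Gamma_*\Sigma_*^{-1/2}),\qquad b_M=(A_M-I)\theta,\qquad r_M=b_M+(A_M-I)z,\qquad \ell=\|EV\|_F^2.$$
We have $H^\top\hat\Gamma(M)=O$ and $\mathrm{vec}(G^\top\hat\Gamma(M)\Sigma_*^{-1/2})=A_M(\theta+z)$. Splitting the loss and the criterion according to $I_n=HH^\top+GG^\top$ therefore gives
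$$L_n(M)=\ell+\|b_M+A_Mz\|^2,\qquad R_n(M)=\ell+\|b_M\|^2+\|A_M\|_F^2,\tag{1}$$
$$GC_p(M;\alpha_n)=\alpha_nNp+\|r_M\|_W^2+2d_M.\tag{2}$$

**Lemma A.1.** *Let $g$ be a standard Gaussian vector and $f=g^\top Bg+v^\top g+c_0$. Suppose that $\|B\|\le K$ and $2\|B\|_F^2+\|v\|^2\le Kr$, where $K,r>0$. Then, for $0<\varepsilon\le1/2$,*
$$Pr(|f-Ef|>\varepsilon r)\le2e^{-\varepsilon^2r/(4K)},\qquad E(|f-Ef|-\varepsilon r)_+\le\frac{4K}{\varepsilon}e^{-\varepsilon^2r/(4K)}.$$

*Proof.* Symmetrizing $B$ increases neither of its norms, so after a rotation we may take $B$ diagonal. For $|s|\le1/4$ and $w\in\mathbb R$,
$$\log E\,e^{s(g_1^2-1)+wg_1}=-s-\tfrac12\log(1-2s)+\frac{w^2}{2(1-2s)}\le2s^2+w^2.$$
Let $t=\varepsilon/(2K)$, so that $t\|B\|\le1/4$. Taking the product over coordinates gives $Ee^{\pm t(f-Ef)}\le e^{t^2Kr}=e^{t\varepsilon r/2}$. Hence $D=|f-Ef|-\varepsilon r$ satisfies $Ee^{tD}\le2e^{-t\varepsilon r/2}$. Both claims follow, since $\mathbf 1_{\{D>0\}}\le e^{tD}$ and $D_+\le e^{tD}/t$. □

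**Lemma A.2.** *Let $\mathcal X_n\subset\mathbb R^{kp}$ be a non-random set with $\log\#(\mathcal X_n)=o(n)$, and fix $\varepsilon\in(0,1/4]$. There are constants $K_0\ge1$ and $c>0$ such that, for large $n$, the event*
$$\Omega=\Big\{\|W\|\le K_0,\ \text{ and }\ \big|\|x\|_W^2-\|x\|^2\big|\le\varepsilon\|x\|^2\text{ for all }x\in\mathcal X_n\Big\}$$
*satisfies $Pr(\Omega^c)\le e^{-cn}$.*

*Proof.* Put $m=N-p+1$. By (C1) and the assumption on $\alpha_n$,
$$m/n\to1-c_k-c_p>0,\qquad \alpha_nN/m\to1.\tag{3}$$
Fix a unit vector $u\in\mathbb R^p$; the estimates below are uniform in $u$. For positive definite $T$, the Cauchy–Schwarz inequality gives $1/(u^\top T^{-1}u)=\min_{u^\top x=1}x^\top Tx$. Therefore
$$\chi:=\frac{\alpha_nN}{u^\top Wu}=\min_{w\perp u}\|Vu+Vw\|^2.$$
This is the squared distance from $Vu$ to the subspace $V(u^\perp)$, which has dimension $p-1$ almost surely. The vector $Vu\sim N((EV)u,I_N)$ is independent of that subspace. So, given the subspace, $\chi$ is distributed as
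$$\|g+h\|^2,\qquad g\sim N(0,I_m),\qquad \|h\|^2\le\|EV\|^2=o(n).\tag{4}$$

Apply Lemma A.1 conditionally, with $B=I_m$, $v=2h$, $K=6$, $r=m$, and $\varepsilon/4$ in place of $\varepsilon$. Except with probability $2e^{-\varepsilon^2m/384}$, we get $|\chi-m-\|h\|^2|\le\varepsilon m/4$. By (3) and (4), this implies $|\chi/(\alpha_nN)-1|\le\varepsilon/2$ for large $n$. Hence
$$Pr(|u^\top Wu-1|>\varepsilon)\le2e^{-\varepsilon^2m/384}.\tag{5}$$
If $x=\mathrm{vec}(U)$ for a $k\times p$ matrix $U$ with rows $U_i^\top$, then $\|x\|_W^2=\sum_iU_i^\top WU_i$. The set $\mathcal X_n$ gives at most $k\#(\mathcal X_n)=e^{o(n)}$ nonzero rows. A union bound of (5) over their directions shows that the second requirement in $\Omega$ fails with exponentially small probability.

For the first requirement, (4) gives $Ee^{-s\chi/2}\le(1+s)^{-m/2}$ for $s>0$. Since $\alpha_nN\le2m$ for large $n$, Markov's inequality yields
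$$Pr(u^\top Wu\ge2s)\le Pr(\chi\le m/s)\le(e/s)^{m/2}.\tag{6}$$
The unit sphere of $\mathbb R^p$ has a $1/4$-net $\mathcal N$ with at most $9^p$ points, and $\|T\|\le2\max_{u\in\mathcal N}|u^\top Tu|$ for every symmetric $T$ (Vershynin 2012, Lemmas 5.2 and 5.4). Thus $Pr(\|W\|\ge4s)\le9^p(e/s)^{m/2}$. By (3) and $p\le n$, this is at most $e^{-n}$ for a large enough constant $s\ge1$. Take $K_0=4s$. □

### A.2 Proof of Theorem 3.1

Fix $\varepsilon\in(0,1/4]$. By (2), $\hat M_n$ also minimizes
$$Q(M)=\ell+\|b_M+(A_M-I)z\|_W^2-\|z\|_W^2+2d_M.\tag{7}$$
Let $\bar Q(M)$ be its mean over $z$ with $V$ held fixed. When a single model is under discussion, we drop the subscript $M$.

*Step 1: the conditional mean.* Choose an orthonormal basis $e_1,\ldots,e_{kp}$ such that $e_{d+1},\ldots,e_{kp}$ span $\ker A$. Then
$$\bar Q(M)=\ell+\|b\|_W^2+\sum_{i=1}^{kp}\big\{\|(A-I)e_i\|_W^2-\|e_i\|_W^2\big\}+2d.$$
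The terms with $i>d$ vanish, so
$$\bar Q(M)=\ell+\|b\|_W^2+\sum_{i=1}^d\|(A-I)e_i\|_W^2+\sum_{i=1}^d\big(2-\|e_i\|_W^2\big).\tag{8}$$
Computing $\|A-I\|_F^2=\|A\|_F^2-2d+kp$ in the same basis gives $\sum_{i\le d}\|(A-I)e_i\|^2=\|A\|_F^2-d$. Hence, by (1),
$$R_n(M)=\ell+\|b\|^2+\sum_{i=1}^d\|(A-I)e_i\|^2+\sum_{i=1}^d\|e_i\|^2.\tag{9}$$
In particular, $R_n(M)\ge d_M\ge p\ge1$.

Let $\mathcal X_n$ consist of the vectors $b$, $(A-I)e_i$ and $e_i$, for $i\le d$ and all $M\in\mathcal M_n$. It has at most $(2kp+1)\#(\mathcal M_n)=e^{o(n)}$ elements by (C5). Let $\Omega$ be the event of Lemma A.2, which depends only on $V$. Comparing (8) with (9) term by term, we obtain on $\Omega$
$$|\bar Q(M)-R_n(M)|\le\varepsilon R_n(M)\qquad\text{for all }M\in\mathcal M_n.\tag{10}$$

*Step 2: the fluctuations.* Fix $V$ such that $\Omega$ holds. Both $L_n(M)$ and $Q(M)$ have the form $z^\top Bz+v^\top z+c_0$, with
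$$\begin{aligned}
B&=A^\top A, & v&=2A^\top b &&\text{for }L_n(M),\\
B&=A^\top\tilde W(A-I)-\tilde WA, & v&=2(A-I)^\top\tilde Wb &&\text{for }Q(M).
\end{aligned}$$
Put $C=K_0(C_A+2)$. In both cases, $\|B\|\le C^2$, $\|B\|_F\le C\|A\|_F$ and $\|v\|\le2C\|b\|$. By (1), Lemma A.1 applies with $K=4C^2$ and $r=R_n(M)$. For $L_n(M)$, which does not involve $V$, it applies unconditionally. Define
$$\xi=\sum_{M\in\mathcal M_n}\Big\{\big(|L_n(M)-R_n(M)|-\varepsilon R_n(M)\big)_++\mathbf 1_\Omega\big(|Q(M)-\bar Q(M)|-\varepsilon R_n(M)\big)_+\Big\}.$$
Lemma A.1 and (C4) give
$$E\xi\le\frac{8K}{\varepsilon}\sum_{M\in\mathcal M_n}e^{-\varepsilon^2R_n(M)/(4K)}\to0.\tag{11}$$

*Step 3: the comparison.* For all $M\in\mathcal M_n$, we always have $|L_n(M)-R_n(M)|\le\varepsilon R_n(M)+\xi$. On $\Omega$, (10) also gives $|Q(M)-R_n(M)|\le2\varepsilon R_n(M)+\xi$. Since $Q(\hat M_n)\le Q(M_R^*)$, it follows that on $\Omega$
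$$(1-2\varepsilon)R_n(\hat M_n)\le(1+2\varepsilon)R_n^*+2\xi,$$
and so $R_n(\hat M_n)\le(1+8\varepsilon)R_n^*+4\xi$. Consequently,
$$(1-\varepsilon)R_n^*-\xi\le L_n(M_L^*)\le L_n(\hat M_n)\le(1+11\varepsilon)R_n^*+6\xi,\tag{12}$$
where the first two inequalities always hold and the last holds on $\Omega$.

By Lemma A.2, (11) and $R_n^*\ge1$, the event $\Omega\cap\{\xi\le\varepsilon R_n^*\}$ has probability tending to one. On that event,
$$1\le\frac{L_n(\hat M_n)}{L_n(M_L^*)}\le\frac{1+17\varepsilon}{1-2\varepsilon}.$$
As $\varepsilon$ is arbitrary, Theorem 3.1 follows. □

### A.3 Proof of Theorem 3.2

Taking expectations in (12) gives
$$(1-\varepsilon)R_n^*-E\xi\le E\{L_n(\hat M_n)\}\le(1+11\varepsilon)R_n^*+6E\xi+E\{L_n(\hat M_n)\mathbf 1_{\Omega^c}\}.$$
By (11), it suffices to show that the last term is $o(R_n^*)$ for each fixed $\varepsilon$.

Under (C6) this is immediate. Since $L_n(\hat M_n)\le2\max_MR_n(M)+\xi$, that term is at most $2e^{-cn}\max_MR_n(M)+E\xi=o(R_n^*)$. This completes the proof of Imori's Theorem 3.2. The rest of this section serves only to remove (C6).

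Write $\hat r=r_{\hat M_n}$ and $r_*=r_{M_R^*}$. By (2) and $d_{M_R^*}\le R_n^*$, we have $\|\hat r\|_W^2\le\|r_*\|_W^2+2R_n^*$. Hence
$$L_n(\hat M_n)=\ell+\|z+\hat r\|^2\le R_n^*+2\|z\|^2+2\|W^{-1}\|\big(\|W\|\,\|r_*\|^2+2R_n^*\big).$$
The vectors $z$ and $r_*$ are independent of $V$. Because $R_n^*\ge p$, they satisfy $E\|z\|^2=kp\le kR_n^*$ and $E\|r_*\|^2\le R_n^*+kp\le nR_n^*$. Therefore
$$E\{L_n(\hat M_n)\mid V\}\le2nR_n^*\,\tau,\qquad \tau=1+\mathrm{tr}(W^{-1})\{\mathrm{tr}(W)+2\}.$$

The diagonal entries of $W$ have uniformly bounded fourth moments, by (6) with $m\ge10$. So do those of $W^{-1}=V^\top V/(\alpha_nN)$, since each is at most $2(\|EV\|^2+\chi_N^2)/(\alpha_nN)$ for a chi-square variable $\chi_N^2$ with $N$ degrees of freedom. The Minkowski and Cauchy–Schwarz inequalities then give $E\tau^2=O(n^4)$. As $\Omega$ depends only on $V$,
$$E\{L_n(\hat M_n)\mathbf 1_{\Omega^c}\}\le2nR_n^*\{E\tau^2\,Pr(\Omega^c)\}^{1/2}=O(n^3e^{-cn/2})R_n^*=o(R_n^*).$$
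This proves Theorem 3.2. □
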